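# THE OVER-RELAXED GENERALIZED PROXIMAL POINT ALGORITHM WITH SWITCHING METRICS

Claude

*Autonomous unpublished manuscript*

**Abstract** — We ask how much the variable metric proximal point algorithm may be over-relaxed when it is applied to a convex function having a minimizer in a Hilbert space, and the metrics are only known to lie between $aI$ and $bI$, with $0<a<b$. By convergence we mean that the proximal points form a minimizing sequence and that their distance to the iterates goes to $0$. Set $\sigma=2\sqrt{ab}/(a+b)$. With a constant step, a constant relaxation $\vartheta\in[1,2]$ guarantees convergence if and only if $\vartheta<1+\sigma$. With steps $\lambda_n$ that are only bounded away from $0$, no constant $\vartheta>1$ guarantees it, however close $b/a$ is to $1$. The over-relaxation must decay with the step, and the critical exponent is $(1-\sigma)/2$. Above this exponent, $\vartheta_n=1+c\lambda_n^{-\gamma}$ guarantees convergence for small $c>0$. Below it, the algorithm can cycle on a strongly convex function, in a finite dimension depending on the parameters.

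*Key words:* proximal point algorithm, variable metric, over-relaxation, periodic orbit.

*AMS Mathematics Subject Classification:* 65K10, 65J15, 90C25.

## 1. INTRODUCTION

Let $f$ be a proper closed convex function on a real Hilbert space $\mathcal H$, and let $T=\partial f$. Throughout, we suppose that the problem

$$(P)\qquad\text{find }\bar z\in\mathcal H\text{ such that }0\in T\bar z$$

has a solution. Given $z_0\in\mathcal H$, the *generalized proximal rule* computes

$$(GPR)\qquad p_n=(I+\lambda_nH_n^{-1}T)^{-1}z_{n-1},\qquad z_n=z_{n-1}+\vartheta_n(p_n-z_{n-1})+e_n .$$

Here $\lambda_n\ge\underline\lambda>0$ is the step, $H_n$ the metric, $\vartheta_n$ the relaxation parameter and $e_n$ an error. The case $H_n=I$, $\vartheta_n=1$ is the algorithm of R. T. Rockafellar [12].

For a fixed metric, step and relaxation can be chosen independently. J. Eckstein and D. P. Bertsekas [5] obtain weak convergence whenever $\vartheta_n$ stays in a compact subset of $]0,2[$.

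P. Alexandre, V. H. Nguyen and P. Tossings [1] combined over-relaxation with a variable metric. They singled out the choice $\vartheta_n=(1+\lambda_n)/\lambda_n$, for which they obtained super-linear convergence results when $\lambda_n\to+\infty$ (see also [3]). Among their hypotheses is $\sum\|H_n-H\|<+\infty$. Later work has weakened this to summability conditions on the changes of the metric [4], [11], [13], and such conditions remain in use in the most recent papers [10], [15]. They force the metrics to settle down.

For minimization problems, one can instead rely on the decrease of the objective, as in [2] and [6]. The relaxation parameter is then kept in $]0,1]$, as it is in [14]. An over-relaxed step need not decrease $f$, and may even leave its domain.

This leaves the following question, which we have not seen addressed: *how much over-relaxation is possible if the metrics never settle down?* We fix $0<a<b$ and assume only that each $H_n$ belongs to

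$$\mathcal M=\{H\text{ linear, continuous, self-adjoint}:\ aI\preceq H\preceq bI\}.$$

The property we look for is

$$(C)\qquad f(p_n)\to\min f\quad\text{and}\quad\|z_n-p_n\|\to0 .$$

It implies that $\{z_n\}$ converges strongly to $\bar z$ if $f$ is strongly convex, if $0\in\operatorname{int}T\bar z$, or if $\dim\mathcal H<+\infty$ and $\bar z$ is the only solution. A choice of steps and relaxation parameters is called *safe* if (C) holds for all $\mathcal H$, $f$, $z_0$ and $\{H_n\}\subset\mathcal M$. The answer depends on the numbers

$$\sigma=\frac{2\sqrt{ab}}{a+b},\qquad \gamma^*=\frac{1-\sigma}{2}=\frac{(\sqrt b-\sqrt a)^2}{2(a+b)} .$$

★ With a constant step, a constant $\vartheta\in[1,2]$ is safe if and only if $\vartheta<1+\sigma$ (Corollary 3.4).

★ For $\underline\lambda\geq1$, the choice $\vartheta_n=(1+\lambda_n)/\lambda_n$ of [1] is safe for all steps $\lambda_n\ge\underline\lambda$ if and only if $\underline\lambda>1/\sigma$ (Corollary 3.4).

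★ If $\gamma>\gamma^*$, there is $c>0$ such that $1\le\vartheta_n\le1+c(\underline\lambda/\lambda_n)^\gamma$ is safe for all steps $\lambda_n\ge\underline\lambda$ (Theorem 4.3).

★ If $0\le\gamma<\gamma^*$ and $0<c\le1$, the choice $\vartheta_n=1+c(\underline\lambda/\lambda_n)^\gamma$ can cycle, with steps taking only two values (Corollary 5.2).

The last two statements are the main result. Varying the step alone costs no over-relaxation, and varying the metric alone leaves a definite amount of it. Varying both excludes every constant $\vartheta>1$.

Several of our tools are borrowed. Inequality (2.2) is the classical one behind the Kantorovich inequality. The function of Lemma 4.1 is a reweighted form of the usual Lyapunov function of proximal methods (cf. [8]). Disproving convergence by periodic orbits, in particular cyclically symmetric ones, follows [9] and [7]. Building a convex function from prescribed subgradients is standard in worst-case analysis [16].

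Section 2 studies one iteration. Section 3 treats constant steps and the choice of [1]. Section 4 proves convergence for arbitrary steps, and Section 5 constructs the cycles showing that $\gamma^*$ cannot be lowered.

### Notations and conventions

We take $e_n=0$, except in Theorem 3.1 and Remark 3.2. We write $\|u\|_H^2=\langle Hu,u\rangle$, $s_+=\max\{s,0\}$ and

$$u_n=z_{n-1}-p_n,\qquad q_n=\|u_n\|_{H_n},\qquad v_n=\|z_n-p_n\|,\qquad t_n=\lambda_1+\dots+\lambda_n .$$

The point $p_n$ is characterized by $H_nu_n/\lambda_n\in\partial f(p_n)$.

The iterates do not change if $f$ and all the $H_n$ are multiplied by the same constant. Nor do they change if $f$ is multiplied and all the $\lambda_n$ are divided by the same constant. **In Section 2 and in all proofs, we therefore take $ab=1$ and $\underline\lambda=1$.** Then $a+b=2/\sigma$ and $I\in\mathcal M$. We set $\eta=\sqrt{2(1-\sigma)/\sigma}$.

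A *cycle* is a periodic sequence generated by (GPR) such that:

- the parameters are periodic and $H_n\in\mathcal M$;
- $\mathcal H$ is finite-dimensional, $f$ is strongly convex and $0\in\operatorname{int}T\bar z$;
- $p_n\neq\bar z$ for every $n$.

Along a cycle, $\inf_nf(p_n)>\min f$.

## 2. THE GENERALIZED PROXIMAL STEP

For $H\in\mathcal M$ and $u\in\mathcal H$, we have

$$\|u\|\le\sqrt b\,\|u\|_H,\qquad\|Hu\|\le\sqrt b\,\|u\|_H.\tag{2.1}$$

A pair $(u,w)$ with $u\ne0$ is called *admissible* if

$$\sigma(\|u\|^2+\|w\|^2)\le2\langle u,w\rangle,\tag{2.2}$$

and *strictly admissible* if the inequality is strict. When $\|u\|=\|w\|$, (2.2) says that the cosine of the angle between $u$ and $w$ is at least $\sigma$.

**LEMMA 2.1:** *Let $u\ne0$. The pair $(u,w)$ is admissible if and only if $w=Hu$ for some $H\in\mathcal M$. In that case, $\|Hu-u\|\le\eta\|u\|_H$.*

*Proof:* If $H\in\mathcal M$, then $(H-aI)(bI-H)\succeq0$, that is, $H^2+I\preceq(2/\sigma)H$. This gives (2.2) and the last assertion.

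Conversely, (2.2) can be written $\|w-u/\sigma\|\le\frac{b-a}2\|u\|$. Let $R$ be a self-adjoint isometry (a reflection or the identity) such that $w-u/\sigma$ is a nonnegative multiple of $Ru$. Then

$$H=\frac1\sigma I+\frac{\|w-u/\sigma\|}{\|u\|}R$$

belongs to $\mathcal M$ and satisfies $Hu=w$. ■

**LEMMA 2.2:** *Let $y\in\operatorname{dom}f$ and $r=\|z_{n-1}-y\|$. Then*

$$\lambda_n(f(p_n)-f(y))+q_n^2\le\langle H_nu_n,z_{n-1}-y\rangle,\tag{2.3}$$

$$\lambda_n(f(p_n)-f(y))+\frac\sigma2\|u_n\|^2\le\frac{r^2}{2\sigma}\le br^2,\tag{2.4}$$

$$q_n\le\sqrt{\lambda_n(f(y)-f(p_n))_+}+\sqrt b\,r.\tag{2.5}$$

*Proof:* Relation (2.3) is the subgradient inequality at $p_n$. Its right-hand side is at most $\frac\sigma2\|H_nu_n\|^2+r^2/(2\sigma)$, so (2.4) follows from (2.2). By (2.1), it is also at most $\sqrt b\,q_nr$. Since $q^2\le D^2+qw$ implies $q\le D+w$ for nonnegative numbers, we get (2.5). ■

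**LEMMA 2.3:** *Let $f$ be a proper closed convex function on $\mathbb R^d$ with a minimizer. Let $\{z_n\},\{p_n\},\{g_n\},\{\lambda_n\},\{\vartheta_n\}$ be periodic sequences such that, for every $n$,*

*(i) $z_n=z_{n-1}+\vartheta_n(p_n-z_{n-1})$,*

*(ii) $g_n\in\partial f(p_n)$,*

*(iii) $(z_{n-1}-p_n,\lambda_ng_n)$ is strictly admissible.*

*Then there is a cycle in $\mathbb R^{d+1}$ with the same steps and relaxation parameters.*

*Proof:* Let $\bar x$ minimize $f$. Set $\bar z=(\bar x,1)$, $\psi=\|\cdot-\bar z\|+\|\cdot-\bar z\|^2$ and $\tilde f(x,s)=f(x)+\varepsilon\psi(x,s)$. The function $\tilde f$ is strongly convex, and $\partial\tilde f(\bar z)$ contains the ball of centre $0$ and radius $\varepsilon$.

At $(p_n,0)\neq\bar z$, it has the subgradient $(g_n,0)+\varepsilon\nabla\psi(p_n,0)$. The finitely many strict inequalities in (iii) persist for small $\varepsilon>0$. Lemma 2.1 then provides periodic metrics for which (GPR), applied to $\tilde f$, generates $\{(z_n,0)\}$. ■

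*Remark 2.4:* The restriction to subdifferentials is necessary. Let $\alpha=\arccos\sigma$, and let $Tp=i(\sin\alpha)p$ on $\mathbb C\simeq\mathbb R^2$; this operator is maximal monotone. The pair $(e^{i\alpha}Tp,Tp)$ is admissible for $p\ne0$. With $\lambda_n=1$, we may thus arrange that $u_n=e^{i\alpha}Tp_n$. Then $\|z_{n-1}\|=\sigma\|p_n\|$ and $\|z_n\|\ge\|p_n\|$ for every $\vartheta_n\ge1$, so the iterates are unbounded.

## 3. THE THRESHOLD $1+\sigma$

**THEOREM 3.1:** *Assume that $\{H_n\}\subset\mathcal M$ and*

*(i) $0<\underline\lambda\le\lambda_n$ for every $n$,*

*(ii) $1\le\vartheta_n\le1+\beta\sqrt{\underline\lambda/\lambda_n}$ for every $n$, with $\beta<\sigma$,*

*(iii) $\sum\|e_n\|^2<+\infty$.*

*Then the sequence generated by (GPR) satisfies (C).*

*Proof:*

1° *The sequence $\{f(p_n)\}$ converges and $v_n\to0$.*

Set $A_n=\|u_n\|^2/\lambda_n$ and fix $\beta'\in\,]\beta,\sigma[$. Since $v_n\le\beta\sqrt{A_n}+\|e_n\|$, there is a constant $C_0$ such that $v_n^2\le\beta'^2A_n+C_0\|e_n\|^2$. Apply (2.4) with $y=p_{n-1}$ and divide by $\lambda_n\ge1$. With $E_n=f(p_n)+\beta'^2A_n/(2\sigma)$, this gives

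$$E_n+\frac{\sigma^2-\beta'^2}{2\sigma}A_n\le E_{n-1}+\frac{C_0}{2\sigma}\|e_{n-1}\|^2,\qquad n\ge2 .$$

As $E_n\ge\min f$, the series $\sum A_n$ and the sequence $\{E_n\}$ converge. The assertion follows.

2° *The limit is $\min f$.*

The Cauchy–Schwarz inequality, applied to the tails of the series, shows that $\sum_{k\le n}\|u_k\|$ and $\sum_{k\le n}\|e_k\|$ are $o(\sqrt{t_n})$. Hence so is $\max_{k\le n}\|z_k-\bar z\|$. By (2.3),

$$\sum_{k\le n}\lambda_k(f(p_k)-\min f)\le b\,\max_{0\le k<n}\|z_k-\bar z\|\sum_{k\le n}\|u_k\|=o(t_n),$$

and we conclude with 1°. ■

*Remark 3.2:* In the perturbed rule of [1], iteration $n$ uses a maximal monotone operator $T_n$ instead of $T$. The difference between the two resolvents at $z_{n-1}$ can be absorbed in $e_n$. Theorem 3.1 therefore applies, with $p_n$ still defined by $T$, when the norms of these differences are square-summable.

**THEOREM 3.3:** *Let $\lambda_n=\lambda>0$ and $\vartheta_n=1+\beta$ be constant.*

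*(a) If $\sigma<\beta\le1$, there is a cycle.*

*(b) If $\beta=\sigma$, there are a closed convex set in $\ell^2(\mathbb Z)$, a starting point and metrics in $\mathcal M$ such that, for the indicator function of this set, $\|z_n-p_n\|$ is a positive constant.*

*Proof:* In both cases $f$ is the indicator function of a set $Q$, so subgradients may be rescaled freely. We construct $p_k$ and $u_k$ with

$$u_k+\beta u_{k-1}=p_{k-1}-p_k,\tag{3.1}$$

and set $z_k=p_k-\beta u_k$. Then $z_{k-1}-p_k=u_k$, as required. It remains to find a normal $g_k$ to $Q$ at $p_k$ such that $\cos(u_k,g_k)\ge\sigma$, with strict inequality in case (a). We use the numbers

$$s_j=-\sum_{i=1}^j(-\beta)^i=\frac{\beta\,(1-(-\beta)^j)}{1+\beta}\in[0,1],\qquad j\ge0 .$$

1° *Proof of (b).*

Let $\{\xi_k\}$ be the canonical basis of $\ell^2(\mathbb Z)$. For $k\ge0$, set

$$p_k=\sum_{j=1}^k\xi_j,\qquad g_k=-\sum_{i\ge1}(-\beta)^i\xi_{k-i},\qquad u_k=g_k-\xi_k .$$

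Let $Q$ be the closed convex hull of the $p_k$. Relation (3.1) holds. The product $\langle g_k,p_k-p_l\rangle$ equals $0$ for $l\ge k-1$ and $s_{k-l-1}\ge0$ for $l<k-1$. So $g_k$ is normal to $Q$ at $p_k$. Finally, $\cos(u_k,g_k)=\|g_k\|/\|u_k\|=\beta=\sigma$, and $\|z_k-p_k\|=\beta/\sqrt{1-\beta^2}$.

2° *Proof of (a).*

Let $N\ge3$ be odd, and let $\{\xi_k\}$ be the canonical basis of $\mathbb R^N$, indexed modulo $N$. Let $\Pi$ be the orthogonal projection onto the vectors whose coordinates have sum $0$. Set $p_0=0$ and $p_k=p_{k-1}+\Pi\xi_k$. This sequence has period $N$; let $Q$ be its convex hull. Set

$$X_k=-\sum_{i=1}^{N-1}(-\beta)^i\xi_{k-i},\qquad u_k=\frac{\Pi(X_k-\xi_k)}{1+\beta^N},\qquad g_k=X_k-\frac{s_{N-1}}{N-1}\sum_{i=1}^{N-1}\xi_{k-i}.$$

Since $N$ is odd, (3.1) holds by telescoping. Moreover $\Pi g_k=g_k$, so that, for $0\le j\le N-1$,

$$\langle g_k,p_k-p_{k-j-1}\rangle=s_j-\frac{j}{N-1}s_{N-1}\ge\frac{\beta}{1+\beta}\Big[1-\beta^j-\frac j{N-1}(1-\beta^{N-1})\Big]\ge0,$$

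by concavity of $j\mapsto1-\beta^j$. Thus $g_k$ is normal to $Q$ at $p_k$.

The vectors $g_k$ and $(1+\beta^N)u_k$ lie within $(N-1)^{-1/2}$ of $X_k$ and $X_k-\xi_k$ respectively. Both of these have norm at least $\beta$, and

$$\cos(X_k-\xi_k,X_k)=\frac{\|X_k\|}{\sqrt{1+\|X_k\|^2}}\longrightarrow\beta\qquad(N\to+\infty).$$

So $\cos(u_k,g_k)>\sigma$ for large $N$, and Lemma 2.3 applies. ■

**COROLLARY 3.4:** *With a constant step, a constant relaxation $\vartheta\in[1,2]$ is safe if and only if $\vartheta<1+\sigma$. For $\underline\lambda\ge1$, the choice $\vartheta_n=(1+\lambda_n)/\lambda_n$ is safe for all steps $\lambda_n\ge\underline\lambda$ if and only if $\underline\lambda>(a+b)/(2\sqrt{ab})$.*

*Proof:* The first assertion combines Theorems 3.1 and 3.3. For the second one, we do not normalize $\underline\lambda$. Hypothesis (ii) of Theorem 3.1 holds with $\beta=1/\underline\lambda$ if $\underline\lambda>1/\sigma$. Otherwise, apply Theorem 3.3 with $\lambda=\underline\lambda$. ■

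## 4. CONVERGENCE WITH ARBITRARY STEPS

We now lower the exponent $1/2$ of Theorem 3.1 to any exponent above $\gamma^*$.

The difficulty is that, after a long over-relaxed step, $f(p_n)$ may jump far above its previous values. We therefore follow the smallest value reached so far. Between two successive records, the iterates form a shorter sequence of the same kind, and the last record point plays the role of a minimizer. This allows an induction.

We say that $y\in\operatorname{dom}f$ is *below the first $n$ iterations* if $f(y)\le f(p_k)$ for $1\le k\le n$. In that case, we set

$$m_k=\min_{1\le j\le k}f(p_j)-f(y)\ge0,\qquad 1\le k\le n .$$

For $2\le k\le n$, we split $q_k$ into a part paid for by the decrease of $m_k$ and an excess:

$$d_k=m_{k-1}-m_k,\qquad\rho_k=\min\{q_k,\sqrt{\lambda_kd_k}\},\qquad\chi_k=q_k-\rho_k .$$

We also set $\rho_1=q_1$ and $\chi_1=0$.

**LEMMA 4.1:** *Let $y$ be below the first $n$ iterations, and set*

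$$W_k=\Big(t_k^{\sigma-1}\|z_k-y\|^2+\frac2\sigma t_k^\sigma m_k\Big)^{1/2}.$$

*Then $W_k\le W_{k-1}+t_k^{-\gamma^*}(v_k+2\eta\chi_k)$ for $2\le k\le n$.*

*Proof:* For $t\in[t_{k-1},t_k]$, set

$$z(t)=p_k+\frac{t_k-t}{\lambda_k}u_k,\qquad m(t)=m_k+\frac{t_k-t}{\lambda_k^2}\rho_k^2,\qquad R(t)=\|z(t)-y\|,$$

and $V=t^{\sigma-1}R^2+\frac2\sigma t^\sigma m$. Since $\rho_k^2\le\lambda_kd_k$, we have $V(t_{k-1})\le W_{k-1}^2$. The subgradient inequality gives

$$\langle H_ku_k,z(t)-y\rangle\ge\lambda_k(f(p_k)-f(y))+\frac{t_k-t}{\lambda_k}q_k^2\ge\lambda_km(t).$$

With Lemma 2.1, this yields $(R^2)'\le-2m+2\eta q_kR/\lambda_k$. The terms in $m$ cancel in the resulting bound on $V'$, and the definition of $\eta$ leads to

$$V'\le-t^\sigma\Big(\sqrt{1-\sigma}\,\frac Rt-\sqrt{\frac2\sigma}\,\frac{\rho_k}{\lambda_k}\Big)^2+2\eta\frac{\chi_k}{\lambda_k}t^{\sigma-1}R\le2\eta\frac{\chi_k}{\lambda_k}t^{-\gamma^*}\sqrt V .$$

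The mean of $t^{-\gamma^*}$ over $[t_{k-1},t_k]$ is at most its mean over $[0,t_k]$, hence at most $2t_k^{-\gamma^*}$. Therefore

$$\sqrt{V(t_k)}\le W_{k-1}+2\eta\chi_kt_k^{-\gamma^*}.$$

Finally, $W_k\le\sqrt{V(t_k)}+t_k^{-\gamma^*}v_k$ by the triangle inequality. ■

Fix $\gamma\in\,]\gamma^*,1/2[$ and define

$$K=2+2b+\sqrt{2b/\sigma},\qquad M=2\sqrt b\,K,\qquad S=\frac1{1-2^{-\gamma}},\qquad L=4MS,$$

$$C_1=12(L+M)S,\qquad C_2=L+2\eta C_1,\qquad C_3=\frac{2C_2}{1-2^{\gamma^*-\gamma}},$$

$$\varepsilon=\min\Big\{\frac12,\frac{MS}{C_1},\frac1{C_3}\Big\},\qquad c=\frac{\varepsilon}{\sqrt b\,M}.\tag{4.1}$$

A *run* is a sequence generated by (GPR) with $H_n\in\mathcal M$, $\lambda_n\ge1$ and $1\le\vartheta_n\le1+c\lambda_n^{-\gamma}$. A run restarted at one of its points $z_j$ is again a run, with times counted from $t_j$. By (2.1), every run satisfies

$$v_n\le\frac\varepsilon M\lambda_n^{-\gamma}q_n.\tag{4.2}$$

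**PROPOSITION 4.2:** *The following assertions hold for every $n\ge1$, every run and every $y\in\operatorname{dom}f$, with $r=\|z_0-y\|$.*

*$(A_n)$ If $y$ is below the first $n-1$ iterations, then*

$$q_n\le\sqrt{\lambda_n(f(y)-f(p_n))_+}+Mr\lambda_n^\gamma,\qquad f(p_n)-f(y)\le M^2r^2\lambda_n^{2\gamma-1}.$$

*$(B_n)$ If $y$ is below the first $n$ iterations, then*

$$\sum_{k\le n}q_k\le Lrt_n^\gamma,\qquad\|z_n-y\|\le Krt_n^\gamma,\qquad m_n\le K^2r^2t_n^{2\gamma-1}.$$

*Proof:* Note first that, since $2\gamma^*+\sigma=1$, the last two inequalities of $(B_n)$ follow from

$$W_n\le Krt_n^{\gamma-\gamma^*}.\tag{4.3}$$

Assertion $(A_1)$ follows from (2.4) and (2.5). If $f(y)\le f(p_1)$, these relations give $q_1\le\sqrt b\,r$, $\|z_1-y\|\le(1+2b)r$ and $m_1\le br^2/t_1$. Hence

$$W_1\le(K-1)r,\tag{4.4}$$

and $(B_1)$ holds.

Let $n\ge2$. Suppose that $(A_l)$ and $(B_l)$ hold for all $l<n$, all runs and all $y$.

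1° *Proof of $(A_n)$.*

If $t_{n-1}\le\lambda_n$, then $\|z_{n-1}-y\|\le Kr\lambda_n^\gamma$ by $(B_{n-1})$. It suffices to apply (2.4) and (2.5).

If $t_{n-1}>\lambda_n$, choose $j\le n-1$ such that $f(p_j)-f(y)=m_{n-1}$. By $(B_{n-1})$,

$$f(p_j)-f(y)\le K^2r^2\lambda_n^{2\gamma-1}.$$

By $(A_j)$ and (4.2), $v_j\le r/2$. Apply $(A_{n-j})$ to the run restarted at $z_j$, with $p_j$ in place of $y$. We get

$$q_n\le\sqrt{\lambda_n(f(p_j)-f(p_n))_+}+\tfrac12Mr\lambda_n^\gamma,\qquad f(p_n)-f(p_j)\le\tfrac14M^2r^2\lambda_n^{2\gamma-1}.$$

Since $K\le M/2$, these three inequalities give $(A_n)$.

From now on, $y$ is below the first $n$ iterations. Then $(A_k)$ and (4.2) imply

$$q_k\le Mr\lambda_k^\gamma,\qquad v_k\le\varepsilon r,\qquad k\le n.\tag{4.5}$$

2° *Estimate of $\sum\rho_k$.*

For $h\ge0$, let $D_h=\{k\le n:2^h\le t_k<2^{h+1}\}$, and let $D_h'$ be $D_h$ without its first element $k_0$. If $D_h'\ne\emptyset$, then $k_0<n$, so $(B_{k_0})$ is available. Thus

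$$\sum_{k\in D_h'}\lambda_k\le2^h,\qquad\sum_{k\in D_h'}d_k\le K^2r^2\,2^{h(2\gamma-1)}.\tag{4.6}$$

Use (4.5) for $k_0$ and the Cauchy–Schwarz inequality on $D_h'$. This gives $\sum_{k\in D_h}\rho_k\le(2M+K)r2^{h\gamma}$. Summing over the $h$ with $2^h\le t_n$, we obtain

$$\sum_{k\le n}\rho_k\le3MSrt_n^\gamma.\tag{4.7}$$

3° *Estimate of $\sum\chi_k$.*

Let $1=j_1<\dots<j_\ell=n$ be the list formed by $1$, $n$ and the intermediate indices $k$ with $d_k>0$. Set $w_i=v_{j_i}$ and, for $i<\ell$, $\tau_i=t_{j_{i+1}}-t_{j_i}$.

Fix $i<\ell$ and write $j=j_{i+1}$. We have $f(p_{j_i})\le f(p_k)$ for $j_i<k<j$, and $d_j=(f(p_{j_i})-f(p_j))_+$. Apply the induction hypothesis to the run restarted at $z_{j_i}$, with $p_{j_i}$ in place of $y$:

$$\sum_{j_i<k<j}q_k\le Lw_i\tau_i^\gamma,\qquad q_j\le\sqrt{\lambda_jd_j}+Mw_i\lambda_j^\gamma .$$

Together with (4.2), this gives

$$\sum_{j_i<k\le j}\chi_k\le(L+M)w_i\tau_i^\gamma,\qquad w_{i+1}\le\frac\varepsilon M\lambda_j^{1/2-\gamma}d_j^{1/2}+\frac12w_i.\tag{4.8}$$

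Now fix $h$, and let $I_h=\{i<\ell:j_{i+1}\in D_h\}$. This is a set of consecutive integers, and $\sum_{i\in I_h}\tau_i\le2^{h+1}$. Set

$$s=\frac1{1-\gamma},\qquad\Omega=\Big(\sum_{i\in I_h}w_i^s\Big)^{1/s}.$$

Since $s(1/2-\gamma)+s/2=1$, Hölder's inequality and (4.6) give

$$\Big(\sum_{k\in D_h'}\big(\lambda_k^{1/2-\gamma}d_k^{1/2}\big)^s\Big)^{1/s}\le\Big(\sum_{k\in D_h'}\lambda_k\Big)^{1/2-\gamma}\Big(\sum_{k\in D_h'}d_k\Big)^{1/2}\le Kr .$$

For the first two elements $i$ of $I_h$, we use $w_i\le\varepsilon r$. Every other element satisfies $i-1\in I_h$ and $j_i\in D_h'$. So the second inequality of (4.8) and Minkowski's inequality yield

$$\Omega\le2\varepsilon r+\varepsilon r+\tfrac12\Omega,\qquad\text{that is,}\qquad\Omega\le6\varepsilon r .$$

By Hölder's inequality again, $\sum_{i\in I_h}w_i\tau_i^\gamma\le12\varepsilon r2^{h\gamma}$. Summing over $h$ and using (4.8), we get

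$$\sum_{k\le n}\chi_k\le C_1\varepsilon rt_n^\gamma.\tag{4.9}$$

Since $C_1\varepsilon\le MS$, relations (4.7) and (4.9) give the first inequality of $(B_n)$.

4° *Proof of (4.3).*

The estimates of 2° and 3° also hold with any $l\le n$ in place of $n$. Moreover, $v_k\le\varepsilon q_k$ by (4.2). Hence

$$\sum_{k\le l}(v_k+2\eta\chi_k)\le C_2\varepsilon rt_l^\gamma,\qquad l\le n .$$

Splitting the sum along the sets $D_h$, we deduce

$$\sum_{k\le n}t_k^{-\gamma^*}(v_k+2\eta\chi_k)\le\sum_{h\,:\,2^h\le t_n}2^{-h\gamma^*}C_2\varepsilon r\,2^{(h+1)\gamma}\le C_3\varepsilon rt_n^{\gamma-\gamma^*}.$$

As $C_3\varepsilon\le1$, Lemma 4.1 and (4.4) give (4.3). ■

**THEOREM 4.3:** *For every $\bar\gamma>\gamma^*$, there is $c>0$, depending only on $b/a$ and $\bar\gamma$, with the following property. Assume that $\{H_n\}\subset\mathcal M$ and, for every $n$,*

*(i) $0<\underline\lambda\le\lambda_n$,*

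*(ii) $1\le\vartheta_n\le1+c\,(\underline\lambda/\lambda_n)^{\bar\gamma}$.*

*Then the sequence generated by (GPR) satisfies (C).*

*Proof:* Choose $\gamma$ with $\gamma^*<\gamma<\min\{\bar\gamma,1/2\}$, and define $c$ by (4.1). The sequence is then a run, and $\bar z$ is below all its iterations. By $(A_n)$ and (ii),

$$v_n\le\varepsilon\|z_0-\bar z\|\lambda_n^{\gamma-\bar\gamma}.\tag{4.10}$$

In particular, $\{v_n\}$ is bounded.

Fix $N$ and set $\bar v_N=\sup_{k>N}v_k$. For $n\ge N+2$, let $j=j(n)$ minimize $f(p_k)$ over $N<k<n$, and set $\mu_n=f(p_j)-\min f$. The assertions $(B_l)$, applied to the run restarted at $z_N$ with $y=\bar z$, show that $\mu_n\to0$.

Now apply $(A_{n-j})$ to the run restarted at $z_j$, with $y=p_j$. With (4.2), this gives

$$v_n\le\sqrt{\lambda_n\mu_n}+\tfrac12\bar v_N,\qquad f(p_n)-\min f\le\mu_n+M^2\bar v_N^2.\tag{4.11}$$

Given $\Lambda\ge1$, use (4.10) when $\lambda_n>\Lambda$ and (4.11) otherwise. Then

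$$\limsup_nv_n\le\max\big\{\tfrac12\bar v_N,\ \varepsilon\|z_0-\bar z\|\Lambda^{\gamma-\bar\gamma}\big\}.$$

Letting $\Lambda$ and $N$ go to infinity, we get $\limsup v_n\le\frac12\limsup v_n$, so $v_n\to0$. The second inequality of (4.11) then gives $f(p_n)\to\min f$. ■

## 5. CYCLES WITH TWO STEP SIZES

The cycles below alternate two phases. Many short steps decrease $f$ while moving away from its minimizer. One long over-relaxed step then sends the iterate to the other side of the minimizer, where $f$ is steep again.

**THEOREM 5.1:** *Let $0<\gamma<\gamma^*$. There is $C>1$, depending only on $b/a$ and $\gamma$, with the following property. Assume that $\underline\lambda>0$, $\Lambda>1$ and*

*(i) $1\le\vartheta\le2$,*

*(ii) $1+C\Lambda^{-\gamma}\le\vartheta'\le2$.*

*Then there is a cycle, in dimension at most $C\log\Lambda$, in which each pair $(\lambda_n,\vartheta_n)$ is either $(\underline\lambda,\vartheta)$ or $(\Lambda\underline\lambda,\vartheta')$.*

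*Proof:* Set $\alpha=\arccos\sigma$.

1° *A self-similar family of vectors.*

Let $\varrho>1$ and $\nu,\phi\in\,]0,1[$. In $\ell^2(\mathbb Z)$, with canonical basis $\{\xi_k\}$, the unit vectors $\delta_k=\sqrt{1-\nu^2}\sum_{i\ge0}\nu^i\xi_{k-i}$ satisfy $\langle\delta_k,\delta_l\rangle=\nu^{|k-l|}$. Set

$$y_k=\sum_{l\le k}\varrho^l\delta_l,\qquad x_k=\phi^ky_k,\qquad A=\frac1{1-\nu/\varrho},\qquad Y=\frac{2A-1}{1-\varrho^{-2}} .$$

Then $\langle y_k,\delta_k\rangle=A\varrho^k$. By self-similarity and the relation $y_{k-1}=y_k-\varrho^k\delta_k$, we also have $\|y_k\|^2=Y\varrho^{2k}$.

The vector $w_k=y_k-A\varrho^k\delta_k$ is a combination of $y_{k-1}$ and $y_k$, and $\|w_k\|^2=(Y-A^2)\varrho^{2k}$. Moreover,

$$\langle w_k,\delta_l\rangle=\sum_{j\le k}\varrho^j\big(\nu^{|j-l|}-\nu^{(k-j)+|k-l|}\big)\ge0,$$

with equality for $l\ge k$. The parameters will be chosen so that $Y>A^2$. Then $g_k=w_k/\|w_k\|^2$ satisfies

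$$0\le\langle g_k,y_l\rangle\le1\ \text{ for all }l,\qquad\langle g_k,y_l\rangle=1\ \text{ for }l\ge k-1.\tag{5.1}$$

Next,

$$x_{k-1}-x_k=\phi^{k-1}\big[(1-\phi)w_k-(1-(1-\phi)A)\varrho^k\delta_k\big].$$

So the angle between $x_{k-1}-x_k$ and $g_k$ is acute and independent of $k$. Its tangent is

$$\frac{|1-(1-\phi)A|}{(1-\phi)\sqrt{Y-A^2}}.\tag{5.2}$$

Set $\omega=\tan(\alpha/2)$ and $s=(1-2\gamma)/(1-\gamma)$. The hypothesis $0<\gamma<\gamma^*$ is equivalent to

$$1-\omega^2=\frac{2\sigma}{1+\sigma}<s<1 .$$

Take $\varrho=e^h$, $\nu=e^{-\omega^2h}$ and $\phi=e^{-sh}$. As $h\to0^+$, both $hA$ and $h^2Y$ tend to $1/(1+\omega^2)$, so that $h^2(Y-A^2)\to\omega^2/(1+\omega^2)^2$. Hence (5.2) tends to

$$\frac{1+\omega^2-s}{s\omega}<\frac{2\omega}{1-\omega^2}=\tan\alpha .$$

We fix $h$ so small that $Y>A^2$ and the angle is smaller than $\alpha$. With $\tau=\phi\varrho^2>1$, we have $\phi\varrho=\tau^\gamma$, and therefore

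$$\|x_k\|=\tau^{\gamma k}\|x_0\|,\qquad\|x_k\|\,\|y_k\|=Y\tau^k.\tag{5.3}$$

The ratio $\|x_{k-1}-x_k\|/\|g_k\|$ is a constant multiple of $\tau^k$.

2° *A polygonal line and a convex function.*

Set $\epsilon=\tan(\alpha/4)$. An integer $N\ge1$ and a number $\epsilon'\in\,]0,\epsilon]$ will be chosen in 4°. We keep only the space $E=\operatorname{span}\{y_0,\dots,y_N\}$, which contains $g_1,\dots,g_N$. Let $\zeta=y_0/\|y_0\|$, and let $\zeta'$ be a unit vector orthogonal to $E$. Redefine

$$x_{N+1}=\epsilon'\|x_N\|\zeta',\qquad g_{N+1}=\frac1{\|y_N\|}\Big(\frac{y_N}{\|y_N\|}+\epsilon\zeta'\Big).$$

The angle between $x_N-x_{N+1}$ and $g_{N+1}$ is $\arctan\epsilon'+\arctan\epsilon\le\alpha/2$, and $\|x_N-x_{N+1}\|/\|g_{N+1}\|\ge Y/\sqrt2$.

Write $E=\mathbb R\zeta\oplus E_0$, let $E_0'$ be a copy of $E_0$, and consider the orthogonal sum

$$\mathcal H=\mathbb R\zeta\oplus\mathbb R\zeta'\oplus E_0\oplus E_0'.$$

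Its dimension is at most $2N+2$. Let $U$ be an orthogonal involution that exchanges $E_0$ and $E_0'$ and satisfies $U\zeta=-\zeta'$.

The vectors $x_0,\dots,x_{N+1}$ and $g_1,\dots,g_{N+1}$ have nonnegative coordinates on $\zeta$ and $\zeta'$. This follows from (5.1) and $\langle y_l,y_0\rangle\ge0$. Hence

$$\langle Ug_k,x_l\rangle=-\langle g_k,\zeta\rangle\langle x_l,\zeta'\rangle-\langle g_k,\zeta'\rangle\langle x_l,\zeta\rangle\le0.\tag{5.4}$$

Define

$$f_0(x)=\max\Big\{\frac{\epsilon\|x\|}{\|y_N\|},\ \max_{1\le k\le N+1}\langle g_k,x\rangle,\ \max_{1\le k\le N+1}\langle Ug_k,x\rangle\Big\}.$$

This function is convex, positively homogeneous, invariant under $U$ and minimal at $0$.

For $0\le l\le N$, relations (5.1), (5.4) and $\|y_l\|\le\|y_N\|$ give $f_0(y_l)\le1$. Also, $f_0(\zeta')=\epsilon/\|y_N\|=\langle g_{N+1},\zeta'\rangle$. Using (5.1) and $\langle g_{N+1},y_N\rangle=1$, we see that $f_0$ coincides with its minorant $\langle g_k,\cdot\rangle$ at $x_{k-1}$ and $x_k$. By convexity, it does so on the whole segment. Thus

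$$g_k\in\partial f_0(p),\qquad p\in[x_{k-1},x_k],\quad1\le k\le N+1.\tag{5.5}$$

3° *The short steps.*

The angles between $x_{k-1}-x_k$ and $g_k$ are bounded by some $\alpha'<\alpha$, independent of $N$ and $\epsilon'$. Choose $\mu>1$ with $\sigma(\mu+1/\mu)<2\cos\alpha'$. A pair $(u,w)$ is strictly admissible if its angle is at most $\alpha'$ and $1\le\|w\|/\|u\|\le\mu$.

By 1° and 2°, there is $D>0$, independent of $N$ and $\epsilon'$, such that

$$\ell_k:=D\,\frac{\|x_{k-1}-x_k\|}{\|g_k\|}\ge\frac2{\mu-1},\qquad1\le k\le N+1 .$$

Set $f=f_0/D$. Since $\vartheta\le2$, there are integers $n_k\geq 1$ with $\ell_k\le n_k\vartheta\le\mu\ell_k$. For $u=(x_{k-1}-x_k)/(n_k\vartheta)$, the pair $(u,g_k/D)$ is then strictly admissible.

Divide $[x_{k-1},x_k]$ into $n_k$ equal parts, and let $z$ be a subdivision point other than $x_k$. Since $\vartheta\ge1$, the point $p=z-u$ lies on the segment, and $g_k/D\in\partial f(p)$ by (5.5). Moreover, $z-\vartheta u$ is the next subdivision point. So finitely many iterations with parameters $(1,\vartheta)$ lead from $x_0$ to $x_{N+1}$.

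4° *The long step.*

Take $C\ge(DY\tau)^\gamma/\epsilon$. By (ii), $\Lambda^\gamma\ge C$, so $\Lambda\ge DY\tau$. Let $N\ge1$ be the largest integer such that $DY\tau^N\le\Lambda$, and set

$$\epsilon'=\frac{\tau^{-\gamma N}}{\vartheta'-1}\le\frac{(DY\tau)^\gamma}{C}\le\epsilon .$$

By (5.3), $\|x_{N+1}\|/\Lambda\le\epsilon/(D\|y_N\|)$. Hence $x_{N+1}/\Lambda\in\partial f(0)$. The pair $(x_{N+1},x_{N+1})$ is strictly admissible. An iteration from $x_{N+1}$ with metric $I$ and parameters $(\Lambda,\vartheta')$ therefore has proximal point $0$. It leads to

$$-(\vartheta'-1)x_{N+1}=-\|x_0\|\zeta'=Ux_0 .$$

Since $f$ is invariant under $U$, the image under $U$ of all these iterations leads from $Ux_0$ back to $x_0$. Lemma 2.3 turns this periodic sequence into a cycle, in dimension at most $2N+3$. As $N\le\log(\Lambda/(DY))/\log\tau$, it remains only to enlarge $C$. ■

**COROLLARY 5.2:**

*(a) Let $0\le\gamma<\gamma^*$, $0<c\le1$ and $\underline\lambda>0$. There is a cycle with $\vartheta_n=1+c(\underline\lambda/\lambda_n)^\gamma$, whose steps $\lambda_n\ge\underline\lambda$ take two values. In particular, every constant relaxation $\vartheta\in\,]1,2]$ admits a cycle.*

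*(b) Let $\beta(\Lambda)$ be the supremum of the $\beta\in[0,1]$ such that $\vartheta_n=1+\beta$ is safe for all steps in $[\underline\lambda,\Lambda\underline\lambda]$. Then $\beta(1)=\sigma$ and*

$$\lim_{\Lambda\to+\infty}\frac{\log\beta(\Lambda)}{\log\Lambda}=-\frac{1-\sigma}2 .$$

*Proof:* For (a), apply Theorem 5.1 with an exponent in $]\gamma,\gamma^*[$ and with $\Lambda$ large.

For (b), the value $\beta(1)$ is given by Corollary 3.4. Theorem 4.3 gives $\beta(\Lambda)\ge c\Lambda^{-\gamma}$ for each $\gamma>\gamma^*$. Theorem 5.1, with $\vartheta=\vartheta'$, gives $\beta(\Lambda)\le C\Lambda^{-\gamma}$ for each $\gamma\in\,]0,\gamma^*[$. ■

*Remark 5.3:* We do not decide whether $\vartheta_n=1+c(\underline\lambda/\lambda_n)^{\gamma^*}$ is safe for small $c$. Also, safety refers to all Hilbert spaces, and the dimension of our cycles depends on the parameters. In a fixed dimension, the conditions of Theorems 3.1 and 4.3 remain sufficient, but we do not claim that they are optimal.
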